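# SHARP STABILITY OF THE INFORMATION INEQUALITY FOR THE MINIMAX RISK IN DIMENSIONS ONE AND TWO

Claude

*Autonomous unpublished manuscript*

When the parameter ranges over all of $\boldsymbol R^d$ and the Fisher information, in the quadratic mean sense, is at most the identity, the minimax risk under quadratic loss is at least $d$. We determine how far such an experiment can be from the normal location experiment, in Le Cam's distance, if its minimax risk is at most $d+\epsilon$. As $\epsilon\to0$, the largest distance is asymptotic to $4\pi^2/\{3\sqrt{2\pi e}\,\log(1/\epsilon)\}$ for $d=1$ and has the exact order $1/\log\log(1/\epsilon)$ for $d=2$. For $d\ge3$ it does not tend to zero. Consequences for large samples are given for $d\le2$.

## 1. Introduction

Hodges and Lehmann [8] read the Cramér-Rao inequality as a differential inequality for the bias, and so proved minimaxity and admissibility. Sato and Akahira [13], starting from the Bayes risk bounds of Borovkov and Sakhanienko [2] and Brown and Gajek [4], bounded the minimax risk $r^*$ from below by the lower limit at infinity of the inverse Fisher information $V(\theta)$. Their Theorem 2.3 states, under regularity conditions, that this bound is not attained if it equals $\inf V$ and $V$ is not constant. Later work has weakened the assumptions of such inequalities or strengthened their conclusions; see Aras et al. [1], Gassiat and Stoltz [6], Takatsu and Kuchibhotla [17] and Young [21]. Exact equality in the Cramér-Rao inequality is known to force an exponential family (Wijsman [20], Müller-Funk, Pukelsheim and Witting [12]). We know of no earlier estimate of what near equality in the minimax bound implies for the experiment as a whole.

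We answer this question for the parameter space $\boldsymbol R^d$. The only analytic assumption is that the Fisher information is at most the identity, in the weak form (2a) below. Let $\Delta$ be the Le Cam distance from the experiment to the family $N(\theta,I_d)$. We prove that

$$
r^*\ge 1+\exp\Big\{-\frac{c_0+o(1)}{\Delta}\Big\}\quad (d=1,\ \Delta\to0),\qquad c_0:=\frac{4\pi^2}{3\sqrt{2\pi e}}=3.184\ldots,
\tag{1.1}
$$

$$
r^*\ge 2+\exp\{-\exp(C/\Delta)\}\quad(d=2).
\tag{1.2}
$$

The constant $c_0$ and the double exponential are best possible. Thus, for $d\le2$, near attainment of the information bound in one estimation problem makes the experiment nearly normal for every decision problem with bounded loss. For $d\ge3$ this is false, because of the phenomenon of Stein [15].

Section 2 gives an information inequality with a remainder term and deduces that the likelihood is nearly normal in shape. Section 3 proves (1.1) and (1.2), and Section 4 shows that they are sharp. Section 5 treats large samples for $d\le2$. Under a local version of (2a), local asymptotic normality turns out to be necessary for attaining the local asymptotic minimax bound. Also, for $n$ independent observations from a family satisfying (2a) with $\Delta>0$, the minimax risk obeys $nr_n^*\ge d+c/n$, where $c>0$ depends on the family.

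## 2. An information inequality with a remainder term

Let $\mathcal E=\{P_\theta:\theta\in\Theta\}$ be an experiment on a standard Borel space, where $\Theta\subset\boldsymbol R^d$ is open and $P_\theta$ has density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. Put $s_\theta:=\sqrt{p_\theta}$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. For an estimator $T=(T_1,\dots,T_d)$ put

$$
R_j(\theta):=E_\theta(T_j-\theta_j)^2,\qquad R(\theta,T):=\sum_jR_j(\theta),\qquad r^*:=\inf_T\sup_\theta R(\theta,T).
$$

The standard normal density on $\boldsymbol R^d$ is $\phi$, and Lebesgue measure is $\lambda$. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$.

If $\theta\mapsto s_\theta\in L^2(\nu)$ is locally Lipschitz, it is differentiable at a.e. $\theta$, and the Fisher information matrix is $I(\theta):=(4\langle\partial_is_\theta,\partial_js_\theta\rangle)$. We use jointly measurable versions in $(\theta,x)$. For $\nu$-a.e. $x$, the function $\theta\mapsto s_\theta(x)$ has weak gradient $\nabla s_\theta(x)$. It may therefore be taken locally absolutely continuous on a.e. line parallel to an axis. Since $s_\theta\ge0$, the gradient vanishes a.e. where $s_\theta=0$. Our remainder term is

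$$
D_\theta=(D_{1,\theta},\dots,D_{d,\theta}):=2\nabla s_\theta-(T-\theta)s_\theta .
$$

The next lemma is the van Trees argument, in the square root form of [6], with the square retained.

LEMMA 2.1. *Let $s_\theta$ be locally Lipschitz and $R(\theta,T)$ locally bounded. For every Lipschitz function $\chi$ with compact support in $\Theta$ and every $j$,*

$$
\int\|\chi D_{j,\theta}+2s_\theta\,\partial_j\chi\|^2d\theta=\int\chi^2(R_j+I_{jj}-2)\,d\theta+4\int(\partial_j\chi)^2d\theta .
\tag{2.1}
$$

PROOF. Let $b_j(\theta):=E_\theta T_j-\theta_j$. We have

$$
E_{\theta'}T_j-E_\theta T_j=\langle s_{\theta'}-s_\theta,\ T_j(s_{\theta'}+s_\theta)\rangle .
$$

As $\theta'\to\theta$, the function $T_js_{\theta'}$ stays bounded in $L^2(\nu)$, and hence converges weakly to $T_js_\theta$. So $b_j$ is locally Lipschitz and $1+\partial_jb_j=2\langle\partial_js_\theta,T_js_\theta\rangle$ a.e. Since $\langle\partial_js_\theta,s_\theta\rangle=0$, it follows that

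$$
\|D_{j,\theta}\|^2=R_j+I_{jj}-2-2\partial_jb_j,\qquad \langle D_{j,\theta},s_\theta\rangle=-b_j .
$$

The integrands on the two sides of (2.1) thus differ by $-2\partial_j(\chi^2b_j)$, whose integral is zero. □

Suppose that $R(\theta,T)+\operatorname{tr}I(\theta)\le2d+\epsilon$ a.e. on the support of $\chi$, and that $\chi=1$ on a ball $B$. Summing (2.1) over $j$ gives

$$
\int_B\|D_\theta\|^2d\theta\le\epsilon\int\chi^2d\theta+4\int|\nabla\chi|^2d\theta .
\tag{2.2}
$$

For $d\le2$ and $L>1$, let $\chi_L$ equal 1 for $|\theta|\le1$ and 0 for $|\theta|\ge L$. In between, let it be linear in $|\theta|$ if $d=1$ and linear in $\log|\theta|$ if $d=2$. Then

$$
\int|\nabla\chi_L|^2d\theta=\frac2{L-1}\quad(d=1),\qquad \int|\nabla\chi_L|^2d\theta=\frac{2\pi}{\log L}\quad(d=2).
\tag{2.3}
$$

These integrals tend to zero as $L\to\infty$. The same property of dimensions one and two underlies the admissibility theory of Brown [3] and the weak coupling results of Simon [14].

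The conditions for our fixed sample results are as follows.

(2a) $\Theta=\boldsymbol R^d$ and $\|s_\theta-s_{\theta'}\|\le|\theta-\theta'|/2$ for all $\theta,\theta'$.

(2b) $R(\theta,T)\le d+\epsilon$ for all $\theta$, where $0<\epsilon<1/20$.

Condition (2a) implies $I(\theta)\le I_d$ a.e., and it holds for every family on $\boldsymbol R^d$ that is differentiable in quadratic mean with $I(\theta)\le I_d$. Any other constant bound on the information reduces to this one by a change of scale. Under (2a), dilating $\chi$ in (2.2) yields the information bound $r^*\ge d$.

THEOREM 2.1. *Let $d\le 2$, and suppose* (2a) *and* (2b). *There is a measurable function $m\ge0$ such that*

$$
\sup_\theta\int|p_\theta-m\,\phi(T-\theta)|\,d\nu\le\gamma:=
\begin{cases}C\epsilon^{1/4}&(d=1),\\ C\{\log(1/\epsilon)\}^{-1/4}&(d=2).\end{cases}
\tag{2.4}
$$

PROOF. For a function $g_\theta(x)$ define the norm $N(g)$ by

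$$
N(g)^2:=\sup_{\theta_0}\int_{|\theta-\theta_0|\le1}\|g_\theta\|^2d\theta ,
$$

and put $\eta:=N(D)$. Apply (2.2) to translates of $\chi_L$. The choice $L=\epsilon^{-1/2}$ gives $\eta^2\le C\sqrt\epsilon$ for $d=1$, and $L=\epsilon^{-1/4}$ gives $\eta^2\le C/\log(1/\epsilon)$ for $d=2$. It suffices to find $\tilde s_\theta=\{m\,\phi(T-\theta)\}^{1/2}$ such that $\sup_\theta\|s_\theta-\tilde s_\theta\|$ obeys the bound in (2.4). We use the identity

$$
\nabla\big(s_\theta e^{|\theta-T|^2/4}\big)=\tfrac12D_\theta\,e^{|\theta-T|^2/4}.
\tag{2.5}
$$

Let $d=1$, and put $\tilde s_\theta(x):=s_{T(x)}(x)\,e^{-(\theta-T(x))^2/4}$. For $u$ between $T$ and $\theta$ we have $(u-T)^2-(\theta-T)^2\le-(\theta-u)^2$. Integrating (2.5) from $T$ to $\theta$ therefore gives

$$
|s_\theta-\tilde s_\theta|\le\frac12\int_{-\infty}^\infty|D_u|\,e^{-(\theta-u)^2/4}du .
$$

By Minkowski's inequality, $\|s_\theta-\tilde s_\theta\|\le C\eta$.

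For general $d$ we average over the starting point. Let $\theta[j,u]$ be $\theta$ with its $j$th coordinate replaced by $u$, and set

$$
(\Pi_jg)_\theta:=\int_0^1g_{\theta[j,\,T_j+z]}\;e^{\{z^2-(\theta_j-T_j)^2\}/4}\,dz .
$$

If $v$ lies between $z\in[0,1]$ and $A$, then either $v$ lies between $0$ and $A$, or $v\in[0,1]$. In both cases $v^2-A^2\le2-(A-v)^2/2$. Put $\kappa(t):=2e^{-t^2/8}$, and let $*_j$ denote convolution in $\theta_j$. This inequality and (2.5) give, almost everywhere,

$$
|\Pi_jg|\le\kappa*_j|g|,\qquad |s-\Pi_js|\le\kappa*_j|D_j| .
$$

The norm $N$ is translation invariant, so $N(\kappa*_j|g|)\le CN(g)$. The function $\tilde s:=\Pi_1\cdots\Pi_ds$ has the required form, and

$$
N(s-\tilde s)\le\sum_jN\big(\Pi_1\cdots\Pi_{j-1}(s-\Pi_js)\big)\le C\eta .
$$

Let $\mu$ be the image of the measure $m\nu$ under $T$. Then $\|\tilde s_\theta\|^2=\mu*\phi(\theta)$. Since $N(\tilde s)\le C$, every unit ball has $\mu$-measure at most $C$. Hence $\|s_\theta-\tilde s_\theta\|$ is bounded by $C$ and is $C$-Lipschitz in $\theta$. Its square has integral at most $C\eta^2$ over every unit ball, so

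$$
\sup_\theta\|s_\theta-\tilde s_\theta\|\le C\eta^{2/(d+2)}.
\tag{2.6}
$$

Taking $d=2$ completes the proof. □

## 3. The distance to the normal experiment: fixed sample case

Let $\|\cdot\|_1$ denote the $L^1$ norm or the total variation norm. For a second experiment $\mathcal F=\{Q_\theta\}$, the deficiency and the Le Cam distance are

$$
\delta(\mathcal E,\mathcal F):=\inf_K\sup_\theta\tfrac12\|KP_\theta-Q_\theta\|_1,\qquad
\Delta(\mathcal E,\mathcal F):=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},
$$

where $K$ runs over Markov kernels. For dominated experiments on standard Borel spaces, $\delta$ is the supremum of the deficiencies over finite subsets of $\Theta$, and reduction to a sufficient statistic gives an experiment at distance zero (Le Cam [10], Torgersen [18]). Put $\mathcal G:=\{N(\theta,I_d):\theta\in\boldsymbol R^d\}$.

For a measure $\mu$ on $\boldsymbol R^d$, let $\mathcal E_\mu$ be the experiment with distributions $\phi(t-\theta)\mu(dt)/\mu*\phi(\theta)$. Theorem 2.1 reduces our problem to such an experiment with $\mu*\phi$ close to 1. The difficulty is that $\mu$ need not be close to $\lambda$ in total variation; it may be discrete.

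Write $\hat F(\xi)=\int e^{-i\xi\cdot t}F(t)dt$. Let $\mathcal B_\Omega$ be the class of continuous integrable $F$ with $\hat F(\xi)=0$ for $|\xi|\ge\Omega$. We call $\mu$ *$\Omega$-exact* if $\mu*F\equiv\int F\,d\lambda$ for every $F\in\mathcal B_\Omega$. All measures $\mu$ in this section satisfy $\mu*\phi\le2$, so unit balls have measure at most $C$. The convolution $\mu*F$ then converges absolutely, because $F=F*H$ for some Schwartz function $H$.

LEMMA 3.1. *Fix $0<\rho<1$. Suppose that $|\mu*\phi-1|\le\gamma$, and put $\Omega:=\rho\sqrt{2\log(1/\gamma)}$. If $\gamma$ is small enough, depending only on $\rho$ and $d$, there is an $\Omega$-exact measure $\mu'$ with*

$$
\sup_\theta\int\phi(t-\theta)\,|\mu-\mu'|(dt)\le\gamma^{(1-\rho)/2}.
$$

PROOF. Here constants may depend on $\rho$. Take a smooth radial function $\zeta$ equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge\rho^{-1/2}$. Define $H$ and $G$ by $\hat H(\xi)=\zeta(\xi/\Omega)$ and $\hat G(\xi)=e^{|\xi|^2/2}\hat H(\xi)$. Then $H=G*\phi$ and $\int G\,d\lambda=1$. Bounding $\|G\|_1$ by the $L^2$ norms of the derivatives of $\hat G$ up to order $d$, we find

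$$
\|G\|_1\le C\Omega^Ce^{\Omega^2/(2\rho)}=C\Omega^C\gamma^{-\rho}.
$$

Thus $f:=\mu*H-1=G*(\mu*\phi-1)$ satisfies $|f|\le\tau:=C\Omega^C\gamma^{1-\rho}$, and

$$
\mu':=\{\mu+(\tau-f)\lambda\}/(1+\tau)
$$

is a positive measure. For $F\in\mathcal B_\Omega$ we have $H*F=F$, so $f*F=\mu*F-\int F\,d\lambda$. This shows that $\mu'$ is $\Omega$-exact. The stated bound follows from $|\mu-\mu'|\le\tau\mu+2\tau\lambda$. □

The next lemma is a form of Hörmander's one-sided version [9] of Bohr's inequality. Its proof uses the known extremal minorant and majorant of $|x|$ of exponential type; see Vaaler [19] and Littmann [11]. We include the verification.

LEMMA 3.2. *Let $d=1$, let $\mu$ be $\Omega$-exact with $\mu*\phi\le2$, and put $a:=2\pi/\Omega$. There are even functions $k_0,k_1\ge0$, with integrals $a^2/12$ and $a^2/24$ respectively, such that the functions $w_i:=k_i*\mu$ satisfy*

$$
w_0''=\mu-\lambda,\qquad w_1''=\lambda-\mu,\qquad w_0+w_1=a^2/8,\qquad |w_i'|\le a/2 .
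$$

*Here second derivatives are distributional and first derivatives are one-sided.*

PROOF. Consider the entire functions

$$
h_0(z):=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big\{\frac1z+2z\sum_{k\ge1}\frac1{(z+k)^2}-2\Big\},\qquad
h_1(z):=\Big(\frac{\cos\pi z}{\pi}\Big)^2\Big\{2-2z\sum_{k\ge0}\frac1{(z+k+\frac12)^2}\Big\}.
$$

Up to sign, the expressions in braces are $2z$ times the errors of the trapezoidal and midpoint rules for $\int_0^\infty(z+u)^{-2}du$. They are nonnegative for $z>0$ by convexity, and they are $O(|z|^{-2})$ for $\operatorname{Re}z\ge0$, $|z|\ge1$.

The identity $\sum_{k\in\boldsymbol Z}(z+k)^{-2}=(\pi/\sin\pi z)^2$ shows that $L_0(z):=z-h_0(z)$ and $L_1(z):=z+h_1(z)$ are even. They therefore have exponential type at most $2\pi$. Cauchy's estimates give $L_i''(x)=O(x^{-2})$ and $L_i'(\pm\infty)=\pm1$. By the Paley-Wiener theorem, $L_i''/2$ belongs to $\mathcal B_{2\pi}$, and its integral is 1.

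Put $k_i(x):=(a/2)h_i(|x|/a)$. Then

$$
k_0(x)=\tfrac12\{|x|-aL_0(x/a)\},\qquad k_1(x)=\tfrac12\{aL_1(x/a)-|x|\}.
$$

So $k_0''$ and $-k_1''$ are each equal to the unit mass at 0 minus a member of $\mathcal B_\Omega$ with integral 1. This gives the formulas for $w_i''$. It also gives $\hat k_0(\xi)=-\xi^{-2}=-\hat k_1(\xi)$ for $|\xi|\ge\Omega$.

Since $k_0$ vanishes on $a\boldsymbol Z$ and $k_1$ vanishes on $a(\boldsymbol Z+\frac12)$, Poisson summation yields

$$
\int k_0\,d\lambda=\sum_{j\ne0}\frac1{(j\Omega)^2}=\frac{a^2}{12},\qquad
\int k_1\,d\lambda=-\sum_{j\ne0}\frac{(-1)^j}{(j\Omega)^2}=\frac{a^2}{24}.
$$

As $k_0+k_1\in\mathcal B_\Omega$, we get $w_0+w_1=a^2/8$. Finally, $w_0(x)+x^2/2$ is convex. If $v$ is a one-sided derivative of $w_0$ at $x$, then

$$
a^2/8\ge w_0(x+v)\ge w_0(x)+v^2/2\ge v^2/2 . \qquad\square
$$

LEMMA 3.3. *Let $\mu$ be $\Omega$-exact with $|\mu*\phi-1|\le\gamma\le1/2$, and let $a:=2\pi/\Omega\le1$.*

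(I) *For every $d$, $\ \Delta(\mathcal E_\mu,\mathcal G)\le Ca^2+\gamma$.*

(II) *If $d=1$, then*

$$
\delta(\mathcal E_\mu,\mathcal G)\le\frac{\phi(1)}6a^2+Ca^3+\gamma,\qquad
\delta(\mathcal G,\mathcal E_\mu)\le\frac{\phi(1)}{12}a^2+Ca^3+\gamma ,
$$

*and for each $\theta$ the distribution functions in $\mathcal E_\mu$ and $\mathcal G$ differ by at most $\phi(0)a/2+Ca^2+\gamma$.*

PROOF. Write $g:=\phi(\cdot-\theta)$. The distribution in $\mathcal E_\mu$ differs from $g\mu$ by at most $\gamma$ in norm, so we compare $g\mu$ with $g\lambda$.

(I) Fix a symmetric probability density $K_1\in\mathcal B_1$ of Schwartz class, and put $K(z):=\Omega^dK_1(\Omega z)$. The functions $K$ and $z_jK(z)$ belong to $\mathcal B_\Omega$. Hence the measure $K(y-t)\mu(dt)dy$ has marginals $\mu$ and $\lambda$, and its conditional distributions satisfy $E[t\mid y]=y$ and $E[y\mid t]=t$.

These conditional distributions are Markov kernels that do not depend on $\theta$. One carries $g\mu$ to $E[g(t)\mid y]\,dy$, and the other carries $g\lambda$ to $E[g(y)\mid t]\,\mu(dt)$. In Taylor's formula for $g$ the linear terms have conditional mean zero. Both errors therefore have norm at most

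$$
\int_0^1\!\!\iint|z|^2K(z)\,|\nabla^2g(t+uz)|\,\mu(dt)\,dz\,du\le Ca^2 .
$$

(II) Let $(\alpha,\beta)$ be $(\lambda,\mu)$ if $i=0$ and $(\mu,\lambda)$ if $i=1$, so that $w_i''=\beta-\alpha$. We construct a kernel carrying $g\beta$ close to $g\alpha$.

Take a smooth $\psi$ with $0\le\psi\le1$, equal to 1 on $[-M,M]$ and to 0 outside $[-M-1,M+1]$, with derivatives bounded independently of $M$. Put $e:=2\psi'w_i'+\psi''w_i$ and

$$
\alpha_M:=\psi\alpha+e_-\lambda,\qquad \beta_M:=\psi\beta+e_+\lambda .
$$

These measures have compact support, and for $f\in C^2$,

$$
\int f\,d(\beta_M-\alpha_M)=\int f''\psi w_i\,d\lambda .
\tag{3.1}
$$

Thus they have equal mass, and $\int f\,d\alpha_M\le\int f\,d\beta_M$ for all convex $f$. By Strassen's theorem [16], there is then a measure with marginals $\alpha_M(dy)$ and $\beta_M(dt)$ under which $E[t\mid y]=y$.

The conditional distribution of $y$ given $t$ carries $g\beta_M$ to $E[g(t)\mid y]\,\alpha_M(dy)$. Choose $f$ with $f''=|g''|$. Both $f+g$ and $f-g$ are convex, so Jensen's inequality gives

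$$
|E[g(t)\mid y]-g(y)|\le E[f(t)\mid y]-f(y).
$$

By (3.1), the image of $g\beta_M$ differs from $g\alpha_M$ by at most $\int|g''|w_i\,d\lambda$ in norm. As $M\to\infty$, we have $g\alpha_M\to g\alpha$ and $g\beta_M\to g\beta$ in norm for each $\theta$. Since deficiencies can be computed on finite parameter sets, the two deficiencies in (II) are at most

$$
\gamma+\frac12\sup_\theta\int|g''|w_i\,d\lambda\ \le\ \gamma+\frac12\|k_i\|_1\sup(\mu*|\phi''|),\qquad i=0,1 .
$$

Now $\|\phi''\|_1=4\phi(1)$. Integrating by parts and using $|w_0'|\le a/2$, we get $\mu*|\phi''|\le4\phi(1)+Ca$. This proves both deficiency bounds.

The last assertion follows from Lemma 3.2 and

$$
\int_{(-\infty,x]}g\,d(\mu-\lambda)=g(x)w_0'(x+)-g'(x)w_0(x)+\int_{-\infty}^xg''w_0\,d\lambda . \qquad\square
$$

THEOREM 3.1. *Suppose* (2a) *and* (2b).

(I) *If $d=1$, then, with $c_0$ as in* (1.1) *and $\Phi$ the standard normal distribution function,*

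$$
\delta(\mathcal E,\mathcal G)\le\frac{c_0+o(1)}{\log(1/\epsilon)},\qquad
\delta(\mathcal G,\mathcal E)\le\frac{c_0/2+o(1)}{\log(1/\epsilon)},
\tag{3.2}
$$

$$
\sup_{\theta,x}|P_\theta(T-\theta\le x)-\Phi(x)|\le\Big\{\frac{\pi+o(1)}{\log(1/\epsilon)}\Big\}^{1/2}.
\tag{3.3}
$$

*The terms $o(1)$ depend only on $\epsilon$ and tend to zero with it.*

(II) *If $d=2$, then $\Delta(\mathcal E,\mathcal G)\le C/\log\log(1/\epsilon)$.*

PROOF. We may assume that $\epsilon$ is small. Take $m$ and $\gamma$ from Theorem 2.1, and let $\mu$ be the image of $m\nu$ under $T$. Then $|\mu*\phi-1|\le\gamma$.

After normalization, the densities $m\,\phi(T-\theta)$ are within $2\gamma$ of $p_\theta$ in $L^1(\nu)$. For these densities $T$ is sufficient, and its distributions form $\mathcal E_\mu$. Hence $\Delta(\mathcal E,\mathcal E_\mu)\le\gamma$, and the distribution of $T$ under $P_\theta$ is within $2\gamma$ in norm of the corresponding member of $\mathcal E_\mu$.

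Fix $\rho<1$, pass to $\mu'$ by Lemma 3.1, and apply Lemma 3.3 to $\mu'$. All errors involving $\gamma$ are $O(\gamma^{(1-\rho)/2})$, which is negligible compared with

$$
a^2=\frac{2\pi^2}{\rho^2\log(1/\gamma)} .
$$

For $d=1$ we have $a^2\sim8\pi^2/\{\rho^2\log(1/\epsilon)\}$. Since $\rho$ is arbitrary and $c_0=8\pi^2\phi(1)/6$, part (I) follows. For $d=2$, take $\rho=1/2$, so that $a^2\le C/\log\log(1/\epsilon)$. □

REMARKS. (i) Applying the theorem to estimators whose maximum risk approaches $r^*$ gives (1.1) and (1.2). In particular, for $d\le2$ and under (2a), $r^*=d$ only if $\Delta(\mathcal E,\mathcal G)=0$. Unlike Theorem 2.3 of [13], this covers families with constant information. It needs neither limits of $V$ at infinity nor the existence of a minimax estimator.

(ii) In any dimension, suppose (2a) and that $R_j\le1+\epsilon$ for each $j$ separately. In (2.1), use a function $\chi$ that is stretched only in the $j$th direction. This gives $\eta^2\le C\sqrt\epsilon$, and then (2.6) and Lemmas 3.1 and 3.3 give $\Delta(\mathcal E,\mathcal G)\le C/\log(1/\epsilon)$. The slower rate for $d=2$ and the failure for $d\ge3$ are thus caused by trading risk between coordinates.

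## 4. Sharpness of the bounds

The extremal experiments resemble a normal distribution restricted to a fine lattice near the origin, and an ordinary normal distribution far away. Two elementary facts will detect the lattice.

First, for given $\theta^1,\dots,\theta^J$, let $S(\mathcal E):=\int\max_jp_{\theta^j}\,d\nu$. This is the largest sum of the probabilities of correct selection among the $J$ values, so a kernel cannot increase it. Hence

$$
\delta(\mathcal E,\mathcal F)\ge\{S(\mathcal F)-S(\mathcal E)\}/J .
\tag{4.1}
$$

Second, let $\lambda_a$ put mass $a$ on each point of $a\boldsymbol Z$. Let $U_a$ have period $a$ and equal $x(a-x)/2-a^2/12$ on $[0,a]$. Then $U_a''=\lambda_a-\lambda$, the mean of $U_a$ is zero, and

$$
U_a(0)=-a^2/12,\qquad U_a(a/2)=a^2/24 .
$$

Suppose that $F$ is continuous and piecewise smooth, with finitely many corners $x_j$ and Gaussian decay of $F$ and its derivatives. Integration by parts gives

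$$
\int F\,d(\lambda_a-\lambda)=\sum_jU_a(x_j)\{F'(x_j+)-F'(x_j-)\}+O(a^3).
\tag{4.2}
$$

The constant in the remainder is controlled by the total variation of the piecewise second derivative of $F$.

THEOREM 4.1. *Let $d=1$. For every small $\epsilon$ there are an experiment with $I(\theta)\equiv1$ and an estimator, satisfying* (2a) *and* (2b), *for which all three bounds in* (3.2) *and* (3.3) *are attained up to a factor $1+o(1)$.*

PROOF. Let $1/a$ be a large integer, and put

$$
\Omega:=2\pi/a,\qquad\psi(t):=e^{-t^2/(2\Omega^2)},\qquad\mu:=(1-\psi)\lambda+\psi\lambda_a .
$$

With $\sigma^2:=\Omega^2/(\Omega^2+1)$, the product $\phi(t-\theta)\psi(t)$ equals $\sigma e^{-\theta^2/(2\Omega^2+2)}$ times the density of $N(\sigma^2\theta,\sigma^2)$. Let $F(z)=z^le^{ijz}$ with $0\le l\le3$ and $|j|\le1$. For large $\Omega$, Poisson summation gives

$$
\begin{aligned}
\Big|\int F(t-\theta)\phi(t-\theta)(\mu-\lambda)(dt)\Big|
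&\le C\sum_{k\ge1}\Big(k\Omega+\frac{|\theta|}{\Omega^2}\Big)^3
\exp\Big\{-\frac{\sigma^2(k\Omega-1)^2}2-\frac{\theta^2}{2\Omega^2+2}\Big\}\\
&\le\beta(\theta):=\exp\Big\{-\frac{\Omega^2}2+2\Omega-\frac{\theta^2}{4\Omega^2}\Big\}.
\end{aligned}
\tag{4.3}
$$

We now correct the mass, the mean and the variance exactly. Let $(e_0,e_1,e_2):=(1,\sin,\cos)$, and let $A(\theta)$ be the matrix with entries

$$
A_{lj}(\theta):=\int(t-\theta)^le_j(t-\theta)\phi(t-\theta)\,\mu(dt),\qquad l,j=0,1,2 .
$$

By (4.3), $A'(\theta)=O(\beta(\theta))$ and

$$
A(\theta)=\begin{pmatrix}1&0&e^{-1/2}\\0&e^{-1/2}&0\\1&0&0\end{pmatrix}+O(\beta(\theta)).
$$

Hence the solution of $A(\theta)q(\theta)=(1,0,1)^\top$ satisfies $q=(1,0,0)^\top+O(\beta)$ and $q'=O(\beta)$. Put $u_\theta(t):=\sum_jq_j(\theta)e_j(t-\theta)$. Uniformly in $t$, both $u_\theta-1$ and $\partial_\theta u_\theta$ are $O(\beta(\theta))$. Thus

$$
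P_\theta(dt):=u_\theta(t)\phi(t-\theta)\mu(dt)
$$

is a probability measure with mean $\theta$ and variance 1.

Its score is $(t-\theta)+\partial_\theta\log u_\theta$. Differentiating the mean shows that the covariance of the score with $t$ is 1. The two terms of the score are therefore orthogonal, and

$$
1\le I(\theta)=1+E_\theta(\partial_\theta\log u_\theta)^2\le1+C\beta(\theta)^2 .
$$

Let $\mathcal E$ be this family indexed by $\vartheta:=\int_0^\theta\sqrt{I(v)}\,dv$. Its information is identically 1, and $|\vartheta-\theta|\le C\Omega e^{-\Omega^2+4\Omega}$. For large $\Omega$, the estimator $T=t$ of $\vartheta$ has risk

$$
1+(\vartheta-\theta)^2\le1+e^{-2\Omega^2+9\Omega}.
$$

Given $\epsilon$, take the least integer $1/a$ for which $e^{-2\Omega^2+9\Omega}\le\epsilon$. Then (2a) and (2b) hold, and $a^2\sim8\pi^2/\log(1/\epsilon)$.

It remains to bound the distances from below. The distribution indexed by $\vartheta$ differs from $\phi(t-\vartheta)\mu(dt)$ by $O(e^{-\Omega^2/3})$ in norm. Fix $J$, and take the parameter values $\vartheta^j=2j-1+x_0$, $1\le j\le J$, with $x_0=0$ or $x_0=a/2$. The function $f(t):=\max_j\phi(t-\vartheta^j)$ has $J-1$ corners, all in $x_0+a\boldsymbol Z$, and $f'$ jumps by $2\phi(1)$ at each. Applying (4.2) to $\psi f$ gives

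$$
S(\mathcal E)-S(\mathcal G)=2\phi(1)(J-1)U_a(x_0)+o(a^2).
$$

Use (4.1) with each choice of $x_0$. Since $J$ is arbitrary,

$$
\delta(\mathcal E,\mathcal G)\ge\{1+o(1)\}\frac{\phi(1)}6a^2,\qquad
\delta(\mathcal G,\mathcal E)\ge\{1+o(1)\}\frac{\phi(1)}{12}a^2 .
$$

Finally, at $\vartheta=0$ the estimator has an atom of mass $\{1+o(1)\}\phi(0)a$. The left side of (3.3) is at least half of this mass. □

THEOREM 4.2. *Let $d=2$. For every small $\epsilon$ there are an experiment and an estimator satisfying* (2a) *and* (2b) *with $\Delta(\mathcal E,\mathcal G)\ge c/\log\log(1/\epsilon)$.*

PROOF. For small $a$, put $\Omega:=2\pi/a$, $\beta:=e^{-\Omega^2/20}$ and

$$
\psi(t):=e^{-|t|^2/2},\qquad\omega(t):=(1+|t|^2)^{-2},\qquad
\mu(dt):=(1-\psi)\,dt+\psi\,\lambda_a(dt_1)\,dt_2 .
$$

Let $\kappa=\kappa(\theta):=\beta^2\omega(\theta)$, and let $f_\theta$ be the density of $N(\theta,(1+\kappa)I_2)$. Let $P_\theta$ be the probability measure proportional to $f_\theta\mu$.

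The product $\psi f_\theta$ is a multiple of a normal density whose coordinates have variance at least $1/2$. As in (4.3), for polynomials $F$ of degree at most 4 with bounded coefficients,

$$
\Big|\int F(t-\theta)f_\theta\,d(\mu-\lambda)\Big|\le C(\Omega+|\theta|)^4e^{-\Omega^2/4-|\theta|^2/5}\le C\beta^2\kappa .
\tag{4.4}
$$

The vector $\nabla_\theta\log f_\theta$ is quadratic in $t-\theta$. Under $f_\theta\lambda$ its second moment matrix is $(1+\kappa)^{-1}I_2+O(\kappa^2)$, because $|\nabla\kappa|\le2\kappa$. Its covariance matrix under $P_\theta$ is $I(\theta)$. By (4.4), for small $a$,

$$
I(\theta)\le(1-\kappa+C\beta^2\kappa)I_2\le I_2 ,
$$

so (2a) holds.

We offset the increased variance by shrinkage. Put $T:=t+g(t)$, where

$$
g(t):=-\frac{\beta h(t)\,t}{1+|t|^2},\qquad h(t):=\min\{1+\beta\log(1+|t|^2),\,2\}.
$$

Then $|g|+|\nabla g|\le C\beta$, and almost everywhere

$$
\operatorname{div}g=-2\beta h\omega-2\beta^2|t|^2\omega\,1_{\{h<2\}}\le0,\qquad |g|^2\le4\beta^2|t|^2\omega .
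$$

Where $h=2$ we have $|t|^2\omega\le e^{-1/\beta}$. Hence $2\operatorname{div}g+|g|^2\le-4\beta\omega+e^{-1/\beta}$. Integration by parts gives

$$
\int|T-\theta|^2f_\theta\,d\lambda=2+2\kappa+\int\{2(1+\kappa)\operatorname{div}g+|g|^2\}f_\theta\,d\lambda
\le2+2\kappa-c\beta\omega(\theta)+e^{-1/\beta}.
$$

Now replace $f_\theta\lambda$ by $P_\theta$. By (4.4), the normalization and the term $|t-\theta|^2$ contribute an error $O(\beta^2\kappa)$. The remaining part of the loss, $F:=2g\cdot(t-\theta)+|g|^2$, contributes a Riemann sum error of at most

$$
a\int|\partial_{t_1}(\psi Ff_\theta)|\,d\lambda\le Ca\beta\omega(\theta).
$$

For small $a$ we conclude that

$$
R(\theta,T)\le2+e^{-1/\beta}+\beta\omega(\theta)(C\beta+Ca-c)\le2+e^{-1/\beta}.
$$

So (2b) holds with $\epsilon=e^{-1/\beta}$, that is, with $\log\log(1/\epsilon)=\Omega^2/20$.

Finally take the two parameter values $(\pm1,0)$. At these values $P_\theta$ differs from $\phi(t-\theta)\mu(dt)$ by $O(\beta^2)$ in norm. Applying (4.2) in the variable $t_1$ gives

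$$
S(\mathcal G)-S(\mathcal E)=\frac{a^2}{12\sqrt{\pi e}}+o(a^2),
$$

and (4.1) completes the proof. □

EXAMPLE 4.1. We construct, for $d\ge3$, curved normal families that attain the information bound exactly. For now let $d$ be arbitrary. Fix $\ell\ge0$, write $v:=(\theta,\ell)\in\boldsymbol R^{d+1}$, and define

$$
F(\theta):=\frac1{\sqrt2}\Big(\frac{vv^\top}{|v|},\ |v|\Big)\in\boldsymbol R^{(d+1)^2+1},
$$

with $F=0$ at $v=0$. In polar coordinates $v=ru$ we find $|dF|^2=dr^2+r^2|du|^2$. So $F$ is 1-Lipschitz, and its Jacobian $H$ satisfies $H^\top H=I_d$ for $v\ne0$. Differentiating this relation gives $H^\top\partial_i\partial_jF=0$.

For $0<\alpha\le1/2$, observe independent vectors

$$
Y\sim N(\theta,(1-\alpha)^{-1}I_d),\qquad W\sim N(F(\theta),\alpha^{-1}I).
$$

Then (2a) holds, and $I(\theta)=I_d$ for $v\ne0$. Since $F$ is not affine, it strictly shortens the distance between some pair of parameters. That pair is harder to test than in $\mathcal G$, so $\Delta(\mathcal E,\mathcal G)>0$.

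For a fixed bounded function $g$ with bounded derivatives, consider

$$
T:=Y+\alpha H(Y)^\top\{W-F(Y)\}+g(Y).
$$

With $Z:=Y-\theta$ and $\xi:=H(Y)^\top\{F(\theta)-F(Y)+H(Y)Z\}$, we have

$$
T-\theta=(1-\alpha)Z+g(Y)+\alpha\xi+\alpha H(Y)^\top\{W-F(\theta)\}.
$$

Given $Y$, the last term has mean zero and covariance $\alpha I_d$.

We always have $|\xi|\le2|Z|$. The quadratic term in the Taylor expansion of $F$ at $Y$ is annihilated by $H(Y)^\top$, and the third derivatives of $F$ are $O(|v|^{-2})$. Thus $|\xi|\le C|Z|^3/|v|^2$ when $|Z|\le|v|/2$. Together these bounds give $|\xi|\le C(|Z|+|Z|^3)/(1+|v|^2)$. Integration by parts now yields, uniformly in $\ell$,

$$
R(\theta,T)=d+E\{2\operatorname{div}g(Y)+|g(Y)|^2\}+O\Big(\frac\alpha{1+\ell^2+|\theta|^2}\Big).
\tag{4.5}
$$

For $d\ge3$, take $g(y)=-y/(1+|y|^2)$, a shrinkage of the type used by Stein [15]. Then $2\operatorname{div}g+|g|^2\le-(1+|y|^2)^{-1}$. By Jensen's inequality, the expectation in (4.5) is at most $-(1+2d+|\theta|^2)^{-1}$. Hence there is $\alpha>0$, depending only on $d$, such that $r^*=d$ for every $\ell$. So Theorem 3.1 has no analogue for $d\ge3$.

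## 5. Attainment of the bound: asymptotic case

Hájek [7] derived the local asymptotic minimax bound from local asymptotic normality. Information inequalities give the bound without this assumption. We show that, for $d\le2$, the assumption is nevertheless necessary for attaining it.

Consider experiments $\{P_{n,h}:h\in\boldsymbol R^d,\ |h|<L_n\}$ with $L_n\to\infty$. No independence is assumed. Let $r_n(L)$ be the minimax risk for estimating $h$ over $|h|\le L$. We impose one condition.

(5a) For each $L$, the Lipschitz constant of $h\mapsto s_{n,h}$ on $|h|\le L$ is at most $1/2+o(1)$ as $n\to\infty$.

Under (5a), inequality (2.2) gives $\liminf_nr_n(L)\ge d-C/L^2$.

THEOREM 5.1. *Let $d\le2$ and suppose* (5a). *Then*

$$
\lim_{L\to\infty}\limsup_{n\to\infty}r_n(L)=d
\tag{5.1}
$$

*if and only if there are statistics $Z_n$ such that, under $P_{n,0}$, $Z_n\to N(0,I_d)$ in law and*

$$
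\log\frac{dP_{n,h}}{dP_{n,0}}=h\cdot Z_n-\frac{|h|^2}2+o_P(1)\qquad\text{for every }h .
\tag{5.2}
$$

PROOF. Suppose (5.1). A diagonal argument gives estimators $T_n$ whose risks are at most $d+o(1)$ uniformly on each bounded set. Apply (2.2) with dilates of $\chi_L$, and let first $n$ and then $L$ tend to infinity. By (2.3), $\int_B\|D_{n,h}\|^2dh\to0$ for every ball $B$ centered at 0.

Fix $M$, and put

$$
v_{n,h}:=s_{n,h}\,e^{|h-T_n|^2/4}\,1_{\{|T_n|\le M\}} .
$$

By (2.5), $\int_B\|\nabla v_{n,h}\|^2dh\to0$. The maps $h\mapsto v_{n,h}$ are Lipschitz on $B$ uniformly in large $n$. Poincaré's inequality then gives $\sup_{h\in B}\|v_{n,h}-v_{n,0}\|\to0$. Consequently

$$
\big\|\big(s_{n,h}-s_{n,0}\,e^{h\cdot T_n/2-|h|^2/4}\big)1_{\{|T_n|\le M\}}\big\|\to0 .
$$

The risk bound makes $T_n$ tight under $P_{n,h}$ for each $h$. Letting $M\to\infty$, we obtain (5.2) with $Z_n=T_n$. We also find that every limit law $G$ of $T_n$ under $P_{n,0}$ satisfies $\int e^{h\cdot t-|h|^2/2}G(dt)=1$ for all $h$. Thus $G=N(0,I_d)$.

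Conversely, suppose that such $Z_n$ exist. By Le Cam's third lemma, $Z_n\to N(h,I_d)$ in law under $P_{n,h}$. Project $Z_n$ on the ball of radius $L$. At each $h$ in that ball, the risk of the projection converges to a limit not exceeding $d$. By (5a) these risks are equicontinuous, so $\limsup_nr_n(L)\le d$. □

Now let $r_n^*$ be the minimax risk based on $n$ independent observations from a fixed experiment satisfying (2a). The product experiment satisfies (2a) in the parameter $\sqrt n\,\theta$, so $nr_n^*\ge d$. In smooth families, the second order loss of efficient estimators is described by curvature (Efron [5]). The following lower bound assumes no derivatives beyond those implied by (2a).

THEOREM 5.2. *Let $d\le2$, suppose* (2a), *and let $\Delta(\mathcal E,\mathcal G)>0$. There is $c>0$, depending on $\mathcal E$, such that*

$$
nr_n^*\ge d+\frac cn\qquad\text{for all }n\ge1 .
$$

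PROOF. Suppose first that $nr_n^*=d$ for some $n$. By Theorem 3.1, the $n$th powers of $\mathcal E$ and $\mathcal G$ are at distance zero. Hellinger transforms are multiplicative and determine an experiment up to distance zero ([10], [18]). Hence $\Delta(\mathcal E,\mathcal G)=0$, which is excluded.

It remains to rule out estimators $T_n$ with $n\sup_\theta R(\theta,T_n)\le d+o(1/n)$ along a subsequence. Assume that they exist, and work along that subsequence. Put $Y_\theta:=\theta+2\nabla s_\theta/s_\theta$ where $s_\theta>0$, and $Y_\theta:=0$ elsewhere. Define

$$
e_n(\theta)^2:=E_\theta\Big|\sum_{i=1}^nY_\theta(X_i)-nT_n\Big|^2 .
$$

For the product experiment with parameter $\sqrt n\,\theta$ and estimator $\sqrt n\,T_n$, the remainder $D$ has squared norm $e_n(\theta)^2/n$. After a change of variable, (2.2) reads

$$
\int_Be_n^2\,d\theta\le o(1)\int\chi^2d\theta+4\int|\nabla\chi|^2d\theta .
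$$

By (2.3), $\int_Be_n^2\,d\theta\to0$ for every ball $B$.

Fix $j$, and obtain $\theta'$ from $\theta$ by adding $n^{-1/2}$ to its $j$th coordinate. By (2a), $A:=\langle s_\theta,s_{\theta'}\rangle\ge1-1/(8n)$, so $A^n\ge7/8$. Let $Q$ be the probability measure $A^{-1}s_\theta s_{\theta'}\nu$, and put $W:=Y_{\theta'}-Y_\theta$. Adding and subtracting $nT_n$ and using the Cauchy-Schwarz inequality, we get

$$
E_{Q^n}\Big|\sum_{i=1}^nW(X_i)\Big|\le\frac87\{e_n(\theta)+e_n(\theta')\}.
$$

For independent, identically distributed integrable real variables $W_i$, we have $n|EW_1|\le E|\sum W_i|$. The Marcinkiewicz-Zygmund inequality gives

$$
E\Big|\sum(W_i-EW_i)\Big|\ge c\,E\Big\{\sum(W_i-EW_i)^2\Big\}^{1/2}\ge c\sqrt n\,E|W_1-EW_1| .
$$

Hence $\sqrt n\,E|W_1|\le C\,E|\sum W_i|$. Applying this to each coordinate of $W$, we obtain, for every ball $B$,

$$
\int_B\!\int\sqrt n\,|Y_{\theta'}-Y_\theta|\,s_\theta s_{\theta'}\,d\nu\,d\theta\to0 .
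$$

Pass to a further subsequence. Then, for a.e. $x$ and a.e. line in the $j$th direction, the integral of this integrand over every bounded segment tends to zero. On such a line, consider a maximal interval where the continuous function $s_\theta(x)$ is positive. There the difference quotients of $Y_\theta(x)$ tend to zero locally in $L^1$, so $Y_\theta(x)$ is a.e. constant. The equation $2\partial_js_\theta=(Y_{\theta,j}-\theta_j)s_\theta$ then shows that $s_\theta(x)$ cannot tend to zero at a finite endpoint. Thus $s_\theta(x)$ is either positive on the whole line or zero on the whole line. In both cases $Y_\theta(x)$ is a.e. constant on the line.

This holds for each $j$. By Fubini's theorem, $Y_\theta(x)=Y(x)$ for a.e. $(\theta,x)$, with a single statistic $Y$. Solving $2\nabla s_\theta=(Y-\theta)s_\theta$ and using continuity in $\theta$, we find

$$
p_\theta=p_0\exp(\theta\cdot Y-|\theta|^2/2)\qquad\text{for every }\theta .
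$$

Each $p_\theta$ integrates to 1, so the sufficient statistic $Y$ has distribution $N(\theta,I_d)$. This contradicts $\Delta(\mathcal E,\mathcal G)>0$. □

EXAMPLE 5.1. Take $n$ independent observations from the family of Example 4.1. The sample means are sufficient. By homogeneity, $\sqrt n(\bar Y,\bar W)$ is distributed as one observation with $(\theta,\ell)$ replaced by $\sqrt n(\theta,\ell)$.

For $d\le2$, take $\ell=1$ and $g=0$. Then (4.5) gives $nr_n^*\le d+C/n$, so the order $1/n$ in Theorem 5.2 cannot be improved.

For $d\ge3$ and $\alpha$ as in Example 4.1, we have $nr_n^*=d$ for every $n$. With $\ell=1$ the family is real analytic and has $I(\theta)\equiv I_d$, yet the conclusion of Theorem 5.2 fails. With $\ell=0$ the local experiments at $\theta=0$ are, up to sufficiency, the same for all $n$. They satisfy (5a) and (5.1). They are not locally asymptotically normal in the sense of Theorem 5.1, since $F(-h)=F(h)$ makes $h$ and $-h$ harder to distinguish than in $\mathcal G$. The restriction $d\le2$ is therefore needed in both theorems.
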